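# Tikhonov Regularization is a Sharp Minimax Lower Bound for Least Squares under Martingale Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin, Blanchet and Nguyen showed that ridge regression is the best linear predictor against an optimal transport adversary who obeys a martingale constraint. We study how far this can be improved when all measurable predictors are allowed, for squared loss, a scalar response and transport of the features only. For every reference law with finite second moments and every radius, the minimax risk is at least the optimal value of Tikhonov regularization with the squared gradient penalty, with no loss in the constants. For standard Gaussian features, independent noise and normalized polynomial signals of bounded degree, this bound is asymptotically attained if and only if the signal is asymptotically normal. It is also attained asymptotically in additive models with i.i.d. features and uniformly small weights. For linear signals the limit is then strictly below the ridge value unless the features are Gaussian. Finally, in a well-specified linear model of fixed dimension $d\ge2$, ridge regression is exactly minimax for every coefficient vector if and only if the features are elliptical.

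## 1 Introduction

Distributionally robust optimization (DRO) explains a penalty by exhibiting a game in which the penalized estimator is the best move. A quadratic transport budget explains square-root regularization in this way [3]. Li, Lin, Blanchet and Nguyen [11] found a game for ridge regression. Their adversary moves the features by a mean squared distance of at most $\rho$, and the move must have conditional mean zero. The worst-case squared loss of the predictor $b^\top z$ is then its nominal loss plus $\rho\|b\|^2$. This identity concerns linear predictors, although [11] goes on to train neural networks with a relaxation of the same game.

*Would the learner still choose Tikhonov regularization if every predictor were allowed?* The natural nonlinear version of the penalty is $\rho\,\mathbb E\|\nabla g(Z)\|^2$. For an individual predictor $g$, this penalty can be far from the true cost of an attack. A quadratic polynomial, for instance, has infinite worst-case loss. We show that the *optimal values* of the two problems are nevertheless always ordered, and that they coincide asymptotically in natural high-dimensional models. The radius stays fixed in these limits.

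Gradient penalties are known to approximate noise injection [2] and Wasserstein robustness [8] when the perturbation is small. Martingale transport has also been studied in an infinitesimal regime [7] and in linear-quadratic estimation [12]. For costs of norm type, a Lipschitz penalty bounds the robust risk of a given loss from above, with equality for convex losses [4]. Two lines of work that optimize over all decision rules are closest to ours. Zhang, Yang and Gao [20] use a Lipschitz extension to solve a Wasserstein-robust newsvendor problem. Shafieezadeh-Abadeh et al. [18] and Nguyen et al. [14] prove that affine estimators are minimax over conventional Wasserstein ambiguity sets centered at normal or, in [14], elliptical laws. Lower bounds for these games do not transfer to the weaker martingale adversary. For that adversary, we are not aware of an earlier necessary and sufficient condition for the optimality of ridge regression, or of an exact value in cases where ridge regression is suboptimal.

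All results below concern squared loss, a scalar response and the exact martingale constraint. The contributions are as follows.

- **A lower bound for all predictors.** For every law with finite second moments, no predictor has worst-case loss below the optimal Tikhonov value (Theorem 3.1).
- **Exact optimality of ridge regression.** In a well-specified linear model, we characterize the instances on which ridge regression is minimax. It is minimax for all coefficient vectors exactly when $d=1$ or the features are elliptical (Theorem 3.3). For noiseless responses, we also find the largest improvement compatible with a given covariance (Proposition 3.5).
- **The exact limit for independent features.** In additive models with i.i.d. features, the lower bound is attained as the largest weight tends to zero. For linear signals, every non-Gaussian marginal then gives a strict improvement on ridge regression (Theorem 4.2 and Corollary 4.3).
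- **A central limit criterion.** For Gaussian features and polynomial signals of bounded degree, the Tikhonov value is asymptotically the minimax value if and only if the signal satisfies a central limit theorem. On a single Wiener chaos, this is a fourth moment condition (Theorem 4.5).

## 2 Preliminaries

Throughout, $(Y,Z)\in\mathbb R\times\mathbb R^d$ has finite second moments and $\rho>0$. The law of $(Y,Z)$ may be an empirical measure or a population law.

**Definition 2.1 (Martingale DRO over all predictors).** An *attack* is a square-integrable random vector $\Delta\in\mathbb R^d$, coupled with $(Y,Z)$, such that $\mathbb E[\Delta\mid Y,Z]=0$. For Borel $g:\mathbb R^d\to\mathbb R$, let

$$
L_g(\rho)=\sup\big\{\mathbb E(Y-g(Z+\Delta))^2:\ \Delta\text{ is an attack},\ \mathbb E\|\Delta\|^2\le\rho\big\},
\qquad V=\inf_g L_g(\rho).
$$

This is the game of [11, Example 3.3] with a larger class of predictors. A Mahalanobis cost reduces to the Euclidean one by a linear change of the features.

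**Proposition 2.2 ([11, Proposition 3.2 and Example 3.3]).** *If $g(z)=b^\top z$, then $L_g(\rho)=\mathbb E(Y-b^\top Z)^2+\rho\|b\|^2$.*

The argument works for any reference law. The cross term vanishes, and an attack parallel to $b$ that spends the whole budget is optimal.

Let $\mathcal C$ be the space of smooth functions whose derivatives of every positive order are bounded. We compare $V$ with three regularized values:

$$
\begin{aligned}
R&=\min_{b\in\mathbb R^d}\ \mathbb E(Y-b^\top Z)^2+\rho\|b\|^2,\\
T&=\inf_{h\text{ Lipschitz}}\ \mathbb E(Y-h(Z))^2+\rho\operatorname{Lip}(h)^2,\\
S&=\inf_{\phi\in\mathcal C}J(\phi),\qquad J(\phi)=\mathbb E(Y-\phi(Z))^2+\rho\,\mathbb E\|\nabla\phi(Z)\|^2 .
\end{aligned}
$$

We call $R$ the *ridge value* and $S$ the *Tikhonov value*. Proposition 2.2 gives $V\le R$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. A centered vector $Z$ with covariance $\Sigma\succ0$ is *elliptical* if the law of $\Sigma^{-1/2}Z$ is orthogonally invariant. In a sequence of problems, $V_n,T_n,S_n,J_n$ refer to the $n$-th problem, and $\rho$ is fixed.

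## 3 Minimax Lower Bounds

### 3.1 A Tikhonov Bound for All Predictors

**Theorem 3.1 (Tikhonov lower bound).** *For every law of $(Y,Z)$ with finite second moments and every $\rho>0$,*

$$
S\le T\le V\le R .
$$

*Sketch of proof.* Fix $g$ and let $\lambda$ be a multiplier for the transport budget. At a data point $(y,z)$, the best martingale move is described by a concave envelope. A supporting hyperplane of that envelope gives a bound

$$
(y-g(x))^2\le\lambda\|x-w\|^2+c .
$$

Thus $g$ lies between two $\sqrt\lambda$-Lipschitz functions. The infimum of the upper functions over all data points is Lipschitz and obeys all the bounds simultaneously. It is a competitor for $T$. Appendix B gives the details. ∎

No regularity of $g$ beyond measurability is needed. The bound also holds for the perturbed martingale model of [11] and for conventional DRO, because their adversaries have more moves.

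### 3.2 Linear Regression

We first determine when the last inequality in Theorem 3.1 is an equality.

**Assumption 3.2.** The vector $Z$ is centered with covariance $\Sigma\succ0$, and $\mathbb E[Y\mid Z]=\theta^\top Z$ with $\theta\ne0$.

Put $\sigma^2=\mathbb E(Y-\theta^\top Z)^2$. The noise may be heteroscedastic and non-Gaussian. The ridge solution and its value are

$$
b=(\Sigma+\rho I)^{-1}\Sigma\theta,\qquad
R=\sigma^2+\rho\,\theta^\top\Sigma(\Sigma+\rho I)^{-1}\theta .
$$

Let $\Pi$ be the orthogonal projection onto $b^\perp$.

**Theorem 3.3 (Exact minimaxity of ridge regression).** *Suppose that Assumption 3.2 holds.*

*(i) We have $V=R$ if and only if*

$$
\mathbb E[\,b^\top\Sigma^{-1}Z\mid\Pi Z\,]=0. \tag{3.1}
$$

*(ii) Fix $\rho$ and the law of $Z$. Then (3.1) holds for every $\theta\neq0$ if and only if $d=1$ or $Z$ is elliptical.*

*Proof that (3.1) implies $V=R$.* We construct an attack under which ridge regression is the Bayes predictor. Put

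$$
U=b^\top\Sigma^{-1}Z,\qquad \tau=\mathbb EU^2=b^\top\Sigma^{-1}b,\qquad
Z^\circ=Z-\frac{U}{\tau}b,\qquad a=\sqrt{1+\frac{\rho\tau}{\|b\|^2}} .
$$

The vectors $Z^\circ$ and $\Pi Z$ are linear functions of each other, so $\mathbb E[U\mid Z^\circ]=0$. Since $\theta=b+\rho\Sigma^{-1}b$ and $b^\top\Sigma^{-1}Z^\circ=0$,

$$
\theta^\top Z^\circ=b^\top Z^\circ,\qquad \theta^\top b=a^2\|b\|^2 .
$$

Toss an independent coin. With probability $1/a$, set $\tilde U=U$. Otherwise draw $\tilde U$ afresh from the conditional law of $U$ given $Z^\circ$. Let

$$
\bar Z=Z^\circ+\frac{a\tilde U}{\tau}b,\qquad \Delta=\bar Z-Z=\frac{a\tilde U-U}{\tau}b .
$$

Since $\mathbb E[\tilde U\mid Y,Z]=U/a$, this is an attack. Its cost is $(a^2-1)\|b\|^2/\tau=\rho$.

Given $Z^\circ$, the pair $(U,\tilde U)$ is exchangeable, so $\mathbb E[U\mid Z^\circ,\tilde U]=\tilde U/a$. Observing $\bar Z$ is equivalent to observing $(Z^\circ,\tilde U)$. Also, $\tilde U$ is conditionally independent of $Y$ given $Z$. Therefore

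$$
\mathbb E[Y\mid\bar Z]=b^\top Z^\circ+\frac{a^2\|b\|^2}{\tau}\cdot\frac{\tilde U}{a}=b^\top\bar Z .
$$

Every predictor has loss at least $\mathbb E(Y-b^\top\bar Z)^2$ under this attack. That loss equals $R$, because $\Delta$ is parallel to $b$ and has cost $\rho$. ∎

The attack is a rescaled form of Warner's randomized response [19], run on each line parallel to $b$. The remaining assertions are proved in Appendix C. Part (ii) amounts to Eaton's characterization of spherical laws [6].

**Example 3.4 (Empirical reference measure).** The necessity proof shows, without Assumption 3.2, that $V<R$ whenever the ridge solution $b$ is nonzero and $\mathbb E[Y-b^\top Z\mid\Pi Z]$ does not vanish. Consider a data set with $b\neq0$ whose projections $\Pi Z_i$ are distinct. The conditional expectation is then the residual itself. It does not vanish, because $\mathbb E[(Y-b^\top Z)Z]=\rho b$. On every such data set, a nonlinear predictor is strictly more robust than ridge regression.

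The next result gives the largest possible improvement for a prescribed covariance.

**Proposition 3.5 (Extremal designs).** *Under Assumption 3.2,*

$$
V\ge\sigma^2+\frac{\rho\,\theta^\top\Sigma\theta}{\rho+\operatorname{tr}\Sigma}.
$$

*For $\sigma=0$ and every $(\Sigma,\theta,\rho)$, the right side is the infimum of $V$ over centered laws of $Z$ with covariance $\Sigma$. Laws with at most $d+1$ atoms approach it.*

For example, let $\sigma=0$, $\Sigma=I$ and $\|\theta\|=1$. As the law of $Z$ varies, $V$ has maximum $\rho/(1+\rho)$ and infimum $\rho/(d+\rho)$.

## 4 Asymptotically Minimax Predictors

We now turn to the other end of Theorem 3.1 and ask when $V$ is close to $S$.

### 4.1 Making a Tikhonov Solution Robust

A minimizer of $J$ need not be robust. Let $\phi$ be a polynomial of degree $q\ge2$, and choose a unit vector $u$ on which its leading homogeneous part is nonzero. Move by $tu$ or $-tu$, each with probability $\rho/(2t^2)$, and otherwise stay put. The loss grows at least like $t^{2q-2}$, so $L_\phi(\rho)=\infty$.

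This defect can be repaired when the gradient has nearly constant length and changes slowly near typical points.

**Proposition 4.1 (Robust modification).** *Let $(Y_n,Z_n)\in\mathbb R\times\mathbb R^{d_n}$, and let $\phi_n$ be continuously differentiable. Suppose that:*

*(a) the variables $Y_n^2$ and $\phi_n(Z_n)^2$ are uniformly integrable;*

*(b) the numbers $\ell_n=\mathbb E\|\nabla\phi_n(Z_n)\|^2$ are bounded, and $\|\nabla\phi_n(Z_n)\|^2-\ell_n\to0$ in probability;*

*(c) for every $t>0$, $\ \sup_{\|u\|\le t}\|\nabla\phi_n(Z_n+u)-\nabla\phi_n(Z_n)\|\to0$ in probability.*

*Then there are bounded Lipschitz predictors $g_n$ such that*

$$
\mathbb P\big(g_n(Z_n)=\phi_n(Z_n)\big)\to1,\qquad L_{g_n}(\rho)\le J_n(\phi_n)+o(1).
$$

The predictor $g_n$ is obtained by clipping $\phi_n$ on a neighborhood of the typical points and taking a Lipschitz extension. All results of this section are proved in Appendix D.

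### 4.2 Independent Features

**Theorem 4.2 (Additive models).** *Let $(\eta_j,\xi_j)$ be i.i.d. copies of a pair $(\eta,\xi)\in\mathbb R\times\mathbb R^k$ with finite second moments and $\mathbb E\eta=0$. For unit vectors $\theta^{(n)}\in\mathbb R^n$, put*

$$
Y_n=\sum_{j=1}^n\theta^{(n)}_j\eta_j,\qquad Z_n=(\xi_1,\dots,\xi_n).
$$

*Then, for every $n$,*

$$
V_n\ge S_n=S_*:=\inf_{\psi\in\mathcal C}\ \mathbb E(\eta-\psi(\xi))^2+\rho\,\mathbb E\|\nabla\psi(\xi)\|^2 .
$$

*If $\max_j|\theta_j^{(n)}|\to0$, then $V_n\to S_*$.*

No density or smoothness is assumed for the law of $\xi$.

**Corollary 4.3 (Linear regression).** *Let $Z_n$ have i.i.d. coordinates distributed as a variable $\xi$ of mean zero and variance one. Let $Y_n=\theta^{(n)\top}Z_n+\sigma G$, where $G$ is an independent standard normal variable, $\|\theta^{(n)}\|=1$ and $\max_j|\theta^{(n)}_j|\to0$. Then*

$$
\lim_n V_n=\sigma^2+\inf_{\psi\in\mathcal C}\big\{\mathbb E(\xi-\psi(\xi))^2+\rho\,\mathbb E\psi'(\xi)^2\big\}.
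$$

*The limit equals the ridge value $\sigma^2+\rho/(1+\rho)$ if $\xi$ is Gaussian, and is strictly smaller otherwise.*

**Example 4.4 (Uniform and binary features).** Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]$ and put $a=\sqrt{3/\rho}$. On this interval, the minimizer solves $\psi-\rho\psi''=x$ with Neumann boundary conditions. Hence

$$
\psi(x)=x-\frac{\sqrt\rho\,\sinh(x/\sqrt\rho)}{\cosh a},\qquad
\lim_nV_n=\sigma^2+\rho\Big(1-\frac{\tanh a}{a}\Big).
$$

At $\rho=1$, the excess over $\sigma^2$ is about $0.458$, against $0.5$ for ridge regression.

If $\xi$ is uniform on $\{\pm1\}$, take $\psi(\pm1)=\pm1$ and $\psi'(\pm1)=0$. Then $V_n\to\sigma^2$, so the entire ridge excess is avoidable in the limit.

### 4.3 Gaussian Features with Polynomial Signals

Let $Z_n\sim N(0,I_{d_n})$. Let $m_n$ be a polynomial of degree at most a fixed $k$, with $\mathbb Em_n(Z_n)=0$ and $\mathbb Em_n(Z_n)^2=1$. Put

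$$
Y_n=m_n(Z_n)+\zeta,
$$

where $\zeta$ is independent of $Z_n$ and has a fixed centered law of variance $\sigma^2$. Write $m_n=\sum_{q=1}^km_{n,q}$ for the decomposition by Hermite degree, that is, into Wiener chaoses. The Tikhonov solution and its value are

$$
\phi_n=\sum_{q=1}^k\frac{m_{n,q}}{1+\rho q},\qquad
S_n=\sigma^2+\sum_{q=1}^k\frac{\rho q}{1+\rho q}\,\mathbb Em_{n,q}(Z_n)^2 . \tag{4.1}
$$

**Theorem 4.5 (Central limit criterion).** *In this setting, for every $n$,*

$$
V_n\ge S_n+\frac\rho2\operatorname{Var}\big(\|\nabla\phi_n(Z_n)\|\big). \tag{4.2}
$$

*Moreover, for each fixed $\rho>0$,*

$$
V_n-S_n\to0\quad\Longleftrightarrow\quad m_n(Z_n)\to N(0,1)\text{ in distribution}.
$$

*When these conditions hold, there are asymptotically minimax predictors that agree with $\phi_n$ at $Z_n$ with probability tending to one.*

In particular, if the two values agree asymptotically at one radius, they do so at every radius.

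**Example 4.6 (A single chaos).** Suppose that $m_n$ lies in the $q$-th chaos for a fixed $q\ge2$. Nualart and Peccati [17] proved that such a sequence of unit variance is asymptotically standard normal exactly when its fourth moment tends to $3$. Thus

$$
V_n\to\sigma^2+\frac{\rho q}{1+\rho q}\quad\Longleftrightarrow\quad \mathbb Em_n(Z_n)^4\to3 .
$$

Take $m_n(z)=z^\top A_nz-\operatorname{tr}A_n$, with $A_n$ symmetric and $2\operatorname{tr}A_n^2=1$. The fourth moment is $3+48\operatorname{tr}A_n^4$, so the condition is $\|A_n\|_{\rm op}\to0$. It holds for $(\|z\|^2-d)/\sqrt{2d}$ as $d\to\infty$, and it fails for $z_1z_2$.

## 5 Closing Remarks

The Tikhonov equivalence of [11] extends to arbitrary predictors as a lower bound on the value of the game. The bound is asymptotically exact in the settings of Section 4, including settings in which ridge regression is strictly suboptimal for a linear signal.

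Our results concern the game at a given reference law. They do not say how many samples are needed to learn a nearly minimax predictor. The exact values also require the exact martingale constraint. For the perturbed model of [11], only our lower bounds carry over, and we leave the exact minimax value open.

## A Organization of the Appendix

- Appendix B proves Theorem 3.1.
- Appendix C completes the proof of Theorem 3.3 and proves Proposition 3.5.
- Appendix D proves the results of Section 4.
- Appendix E collects the facts about Gaussian polynomials used for Theorem 4.5.

## B Tikhonov Lower Bound

*Proof of Theorem 3.1.* Mollifications of a Lipschitz function $h$ belong to $\mathcal C$, converge uniformly to $h$, and have gradients bounded by $\operatorname{Lip}(h)$. Hence $S\le T$. It remains to show that $T\le L_g(\rho)$ for every Borel $g$ with $L_g(\rho)<\infty$.

The quadratic majorants constructed below play the role of the dual variables in [11]. We derive them directly, since $g$ may be discontinuous and the reference law need not be discrete.

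**Step 1: a multiplier.** The function $t\mapsto L_g(t)$ is nonnegative and nondecreasing on $[0,\infty)$. Mixing attacks with an independent coin shows that it is concave. Since it is finite at $\rho>0$, it is finite everywhere. Let $\lambda_0\ge0$ be a supergradient at $\rho$, and fix $\lambda>\lambda_0$. Every attack, whatever its cost, satisfies

$$
\mathbb E\big[(Y-g(Z+\Delta))^2-\lambda\|\Delta\|^2\big]\le L_g(\rho)-\lambda_0\rho. \tag{B.1}
$$

**Step 2: moves to rational points.** Define

$$
\Psi(y,z)=\sup\sum_ip_i\big[(y-g(x_i))^2-\lambda\|x_i-z\|^2\big],
$$

where the supremum runs over all finite convex combinations $z=\sum_ip_ix_i$ with $x_i\in\mathbb Q^d$. For fixed points $x_i$, this is a linear program in $p$, and its extreme points have affinely independent supports. We may therefore restrict the supremum to the countably many simplices with rational vertices. The weights are then the barycentric coordinates of $z$. In particular, $\Psi$ is Borel.

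Enumerate these simplices. Given $(Y,Z)$, compare staying at $Z$ with splitting onto the vertices of any of the first $N$ simplices that contains $Z$. Choose the option with the largest conditional payoff in (B.1), breaking ties by index. This defines a bounded, measurable attack. Its conditional payoff is nonnegative and increases with $N$ to $\max\{\Psi(Y,Z),(Y-g(Z))^2\}$. Monotone convergence gives

$$
\mathbb E\max\{\Psi(Y,Z),0\}\le L_g(\rho)-\lambda_0\rho. \tag{B.2}
$$

Thus $\Psi(Y,Z)<\infty$ almost surely.

**Step 3: quadratic majorants.** Since $\sum_ip_i\|x_i-z\|^2=\sum_ip_i\|x_i\|^2-\|z\|^2$, the function

$$
x\mapsto\Psi(y,x)-\lambda\|x\|^2
$$

is concave. It never equals $-\infty$. If it is finite at $z$, it is finite everywhere, because $z$ is the midpoint of $x$ and $2z-x$. It then has a supergradient at $z$, which we write as $-2\lambda w$. Completing the square gives

$$
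\Psi(y,x)\le\lambda\|x-w\|^2+c\quad\text{for all }x,\qquad c=\Psi(y,z)-\lambda\|z-w\|^2. \tag{B.3}
$$

For rational $x$ we have $(y-g(x))^2\le\Psi(y,x)$. Letting rational $x$ tend to $w$ shows that $c\ge0$.

**Step 4: a Lipschitz competitor.** For $c\ge0$, the function

$$
s_{w,c}(x)=(\lambda\|x-w\|^2+c)^{1/2}
$$

is $\sqrt\lambda$-Lipschitz. Call $(y,w,c)$ admissible if $|y-g|\le s_{w,c}$ on $\mathbb Q^d$. Steps 2 and 3 show that admissible triples exist. Set

$$
h(x)=\inf\{y+s_{w,c}(x):\ (y,w,c)\text{ admissible}\}.
$$

We have $h\ge g$ on $\mathbb Q^d$, so $h$ is finite and $\sqrt\lambda$-Lipschitz. Every admissible triple satisfies

$$
y-s_{w,c}\le g\le h\le y+s_{w,c}\quad\text{on }\mathbb Q^d .
$$

By continuity, $|y-h|\le s_{w,c}$ everywhere. Applying this to the triple in (B.3) gives $(y-h(z))^2\le\Psi(y,z)$ whenever $\Psi(y,z)$ is finite. By (B.2),

$$
T\le\mathbb E(Y-h(Z))^2+\lambda\rho\le L_g(\rho)+(\lambda-\lambda_0)\rho .
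$$

Let $\lambda\downarrow\lambda_0$. ∎

## C Proof Details for Linear Regression

### C.1 Remaining parts of Theorem 3.3

*Necessity in (i).* Put $r=Y-b^\top Z$. Under Assumption 3.2, $\mathbb E[r\mid Z]=\rho\,b^\top\Sigma^{-1}Z$. If (3.1) fails, then $\mathbb E[r\mid\Pi Z]$ does not vanish. The rest of the argument uses only this fact and $b\ne0$.

There is a $1$-Lipschitz function $\psi$ with $|\psi|\le1$ and

$$
\beta:=\mathbb E[r\,\psi(\Pi Z)]>0 .
$$

Consider an attack of cost at most $\rho$, and put $v=(\mathbb E\|\Pi\Delta\|^2)^{1/2}$. The martingale constraint gives

$$
\mathbb E(r-b^\top\Delta)^2\le R-\|b\|^2v^2,\qquad
\mathbb E[(r-b^\top\Delta)\,\psi(\Pi Z)]=\beta .
$$

By Cauchy–Schwarz,

$$
\mathbb E[(r-b^\top\Delta)\,\psi(\Pi Z+\Pi\Delta)]\ge\beta-\sqrt R\,v .
$$

For $t>0$, the loss of the predictor $b^\top z+t\psi(\Pi z)$ is therefore at most

$$
R-\|b\|^2v^2-2t\beta+2t\sqrt R\,v+t^2
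\le R-2t\beta+t^2\big(1+R/\|b\|^2\big).
$$

This bound does not depend on the attack. Optimizing over $t$ gives

$$
V\le R-\frac{\beta^2}{1+R/\|b\|^2}<R .
$$

*Proof of (ii).* For $d=1$, condition (3.1) says that $\mathbb EZ=0$. Let $d\ge2$ and put $\xi=\Sigma^{-1/2}Z$. As $\theta$ ranges over the nonzero vectors, so does $u=\Sigma^{-1/2}b$.

Condition (3.1) says that $u^\top\xi$ has conditional mean zero given $(w^\top\xi)_{w\perp u}$. Let $F$ be the characteristic function of $\xi$, which is continuously differentiable. By uniqueness of Fourier transforms, the condition is equivalent to

$$
u^\top\nabla F(w)=i\,\mathbb E\big[u^\top\xi\,e^{iw^\top\xi}\big]=0\qquad\text{for all }w\perp u .
$$

Spheres are connected for $d\ge2$. Hence this holds for all $u$ exactly when $F$ is constant on every sphere centered at the origin, that is, when $Z$ is elliptical. ∎

### C.2 Proof of Proposition 3.5

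For Lipschitz $h$,

$$
\operatorname{Var}h(Z)\le\mathbb E(h(Z)-h(0))^2\le\operatorname{Lip}(h)^2\operatorname{tr}\Sigma .
$$

The triangle inequality for standard deviations and Cauchy–Schwarz give

$$
\begin{aligned}
\theta^\top\Sigma\theta
&\le\Big(\|\theta^\top Z-h(Z)\|_2+\operatorname{Lip}(h)\sqrt{\operatorname{tr}\Sigma}\Big)^2\\
&\le\Big(\|\theta^\top Z-h(Z)\|_2^2+\rho\operatorname{Lip}(h)^2\Big)\Big(1+\frac{\operatorname{tr}\Sigma}{\rho}\Big).
\end{aligned}
$$

Since $\mathbb E(Y-h(Z))^2=\sigma^2+\|\theta^\top Z-h(Z)\|_2^2$, the lower bound follows from $V\ge T$.

For sharpness, let $c=(\theta^\top\Sigma\theta/\operatorname{tr}\Sigma)^{1/2}$. The symmetric matrix $\Sigma^{1/2}(\theta\theta^\top-c^2I)\Sigma^{1/2}$ has trace zero. It therefore has zero diagonal in some orthonormal basis $(e_j)$: choose a unit vector on which its quadratic form vanishes, and induct on the orthogonal complement. With suitable signs, the vectors $w_j=\pm\Sigma^{1/2}e_j$ satisfy

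$$
\sum_jw_jw_j^\top=\Sigma,\qquad \theta^\top w_j=c\|w_j\|>0 .
$$

Let $W_p$ equal $w_j/\sqrt p$ with probability $p$ for each $j$, and $0$ otherwise. Its covariance $\Sigma_p$ tends to $\Sigma$ as $p\downarrow0$. Put

$$
A_p=\Sigma^{1/2}\Sigma_p^{-1/2},\qquad Z=A_pW_p,\qquad Y=\theta^\top Z .
$$

Then $Z$ has covariance $\Sigma$. Since $A_p\to I$, we have $Y\ge0$ for small $p$. Centering $(Y,Z)$ does not change $V$, so we may work with the uncentered pair.

Take $g(z)=\gamma\|z\|$ with $\gamma\ge0$. Every attack satisfies

$$
\mathbb E\big[Y\|Z+\Delta\|\big]\ge\mathbb E\big[Y\|Z\|\big],\qquad
\mathbb E\|Z+\Delta\|^2=\mathbb E\|Z\|^2+\mathbb E\|\Delta\|^2,
$$

where the inequality follows from Jensen's inequality and $Y\ge0$. Hence

$$
L_g(\rho)\le\sum_j\big(\theta^\top A_pw_j-\gamma\|A_pw_j\|\big)^2+\rho\gamma^2
\ \longrightarrow\ (c-\gamma)^2\operatorname{tr}\Sigma+\rho\gamma^2 .
$$

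The minimum of the limit over $\gamma\ge0$ is $\rho\,\theta^\top\Sigma\theta/(\rho+\operatorname{tr}\Sigma)$. ∎

## D Proof Details for the Asymptotic Results

### D.1 Proof of Proposition 4.1

We drop the index from $Y_n,Z_n,\phi_n$. Fix $M\ge1$ and put

$$
\delta=M^{-2},\quad \Lambda=\sqrt{\ell_n}+2\delta,\quad
\bar\Lambda=\sup_n\sqrt{\ell_n}+2,\quad K=M+\bar\Lambda M^2,\quad t=M^2+K/\delta .
$$

Of these parameters, only $\Lambda$ depends on $n$. Let

$$
A=\Big\{z:\ \|\nabla\phi(z)\|\le\sqrt{\ell_n}+\delta,\quad
\sup_{\|u\|\le t}\|\nabla\phi(z+u)-\nabla\phi(z)\|\le\delta\Big\}.
$$

By (b) and (c), $\mathbb P(Z\in A)\to1$. On each ball of radius $t$ centered in $A$, we have $\|\nabla\phi\|\le\Lambda$.

**Construction.** Let $A'$ be the union of the closed balls of radius $M^2$ centered in $A$. Let $\phi^K$ be $\phi$ clipped to $[-K,K]$. We claim that $\phi^K$ is $\Lambda$-Lipschitz on $A'$. Take $x,x'\in A'$. If $\|x-x'\|\le K/\delta$, the segment joining them lies in one ball of radius $t$ centered in $A$, and the gradient bound applies. Otherwise,

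$$
|\phi^K(x)-\phi^K(x')|\le2K\le2\delta\|x-x'\|\le\Lambda\|x-x'\| .
$$

Extend $\phi^K$ from $A'$ to a $\Lambda$-Lipschitz function on the whole space [13], and clip again to $[-K,K]$. Call the result $g$.

Define

$$
\mathcal E=\{Z\in A,\ |\phi(Z)|\le M,\ |Y|\le M\},
$$

$$
\alpha=\|g(Z)-\phi(Z)\|_2,\qquad \beta=\|(Y-\phi(Z))\mathbf 1_{\mathcal E^c}\|_2 .
$$

We have

$$
\alpha\le\|\phi(Z)\mathbf 1_{\{|\phi(Z)|>K\}}\|_2+\|(K+|\phi(Z)|)\mathbf 1_{\{Z\notin A\}}\|_2 .
$$

By (a), each of $\alpha$, $\beta$ and $\mathbb P(\mathcal E^c)$ vanishes under $\lim_{M\to\infty}\limsup_{n\to\infty}$.

**Worst-case loss.** For an attack of cost at most $\rho$, put $e=Y-g(Z)$ and $D=g(Z+\Delta)-g(Z)$. Then

$$
\mathbb ED^2\le\rho\Lambda^2,\qquad
|\mathbb E[eD\mathbf 1_{\mathcal E^c}]|\le(\alpha+\beta)\Lambda\sqrt\rho .
$$

On $\mathcal E$, we have $|\phi|\le K$ on the ball of radius $M^2$ about $Z$. Thus $g=\phi$ on that ball, and $|e|\le2M$. The error $|D-\nabla\phi(Z)^\top\Delta|$ is at most $\delta\|\Delta\|$ if $\|\Delta\|\le M^2$, and at most $2\Lambda\|\Delta\|$ otherwise. In both cases,

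$$
|D-\nabla\phi(Z)^\top\Delta|\le M^{-2}\big(\|\Delta\|+2\Lambda\|\Delta\|^2\big)\quad\text{on }\mathcal E .
$$

The vector $e\mathbf 1_{\mathcal E}\nabla\phi(Z)$ is a bounded function of $(Y,Z)$. By the martingale constraint, its inner product with $\Delta$ has mean zero. Hence

$$
|\mathbb E[eD\mathbf 1_{\mathcal E}]|\le\frac2M(\sqrt\rho+2\Lambda\rho).
$$

Expanding $\mathbb E(e-D)^2$ now gives

$$
\begin{aligned}
L_g(\rho)\le{}&\big(\|Y-\phi(Z)\|_2+\alpha\big)^2+\rho\big(\sqrt{\ell_n}+2M^{-2}\big)^2\\
&+2(\alpha+\beta)\bar\Lambda\sqrt\rho+\frac4M\big(\sqrt\rho+2\bar\Lambda\rho\big).
\end{aligned}
$$

Let $M=M_n\to\infty$ slowly enough that $\alpha$, $\beta$ and $\mathbb P(\mathcal E^c)$ tend to zero. The right side is then $J_n(\phi_n)+o(1)$, and $g(Z)=\phi(Z)$ on $\mathcal E$. ∎

### D.2 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Write $\theta=\theta^{(n)}$, and let $J_*$ be the functional defining $S_*$. For $\phi\in\mathcal C$ on $\mathbb R^{nk}$, define $\phi_j$ by integrating out all blocks except the $j$-th and subtracting $\mathbb E\phi(Z_n)$. Then $\phi_j\in\mathcal C$, and Jensen's inequality gives

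$$
\sum_j\mathbb E\|\nabla\phi_j(\xi_j)\|^2\le\mathbb E\|\nabla\phi(Z_n)\|^2 .
$$

The spaces of centered square-integrable functions of the individual pairs $(\eta_j,\xi_j)$ are mutually orthogonal. The projection of $Y_n-\phi(Z_n)$ onto the $j$-th space is $\theta_j\eta_j-\phi_j(\xi_j)$. Consequently,

$$
J_n(\phi)\ge\sum_j\Big(\mathbb E(\theta_j\eta_j-\phi_j(\xi_j))^2+\rho\,\mathbb E\|\nabla\phi_j(\xi_j)\|^2\Big)\ge\sum_j\theta_j^2S_*=S_* .
$$

Conversely, take $\psi\in\mathcal C$ on $\mathbb R^k$. Since $\mathbb E\eta=0$, centering $\psi$ does not increase $J_*(\psi)$, so assume $\mathbb E\psi(\xi)=0$. The function $\phi_n(z)=\sum_j\theta_j\psi(z_j)$ satisfies $J_n(\phi_n)=J_*(\psi)$. Thus $S_n=S_*$, and Theorem 3.1 gives $V_n\ge S_*$.

Suppose now that $\max_j|\theta_j|\to0$. We check the conditions of Proposition 4.1.

- For (a), both $Y_n$ and $\phi_n(Z_n)$ are sums of centered i.i.d. square-integrable variables with a unit vector of weights. Split each variable into a centered bounded part and a centered part of small $L^2$ norm. The first weighted sum has uniformly bounded fourth moment. The second has the same small $L^2$ norm for every $n$. This proves uniform integrability of the squares.
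- For (b), we have $\|\nabla\phi_n(Z_n)\|^2=\sum_j\theta_j^2\|\nabla\psi(\xi_j)\|^2$. Its mean does not depend on $n$, and its variance is $O(\max_j\theta_j^2)$.
- For (c), the Hessian of $\phi_n$ is block diagonal, with operator norm $O(\max_j|\theta_j|)$ everywhere.

Hence $\limsup_nV_n\le J_*(\psi)$. Take the infimum over $\psi$. ∎

*Proof of Corollary 4.3.* Apply Theorem 4.2 with $\eta=\xi+\sigma G$. The function $\psi(x)=x/(1+\rho)$ gives the ridge value. It minimizes the convex quadratic functional $J_*$ on $\mathcal C$ exactly when the first variation vanishes. That condition reads

$$
\mathbb E[\xi f(\xi)]=\mathbb Ef'(\xi)\qquad\text{for all }f\in\mathcal C .
$$

This is Stein's identity, and it holds for a standard normal variable. Conversely, testing it on sines and cosines shows that the characteristic function of $\xi$ solves $F'(t)=-tF(t)$. So $\xi$ is standard normal. ∎

### D.3 Proof of Theorem 4.5

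Here expectations and $L^p$ norms of functions are taken at $Z_n$. The Gaussian Sobolev space $H^1$ contains all Lipschitz functions and all polynomials, and $\mathcal C$ is dense in it. If $f\in H^1$ has chaos components $f_q$, then $\mathbb E\|\nabla f\|^2=\sum_qq\,\mathbb Ef_q^2$. Completing the square in each chaos proves (4.1) and gives

$$
J_n(f)=S_n+\mathbb E(f-\phi_n)^2+\rho\,\mathbb E\|\nabla f-\nabla\phi_n\|^2. \tag{D.1}
$$

**The bound (4.2).** Let $h$ have Lipschitz constant $\Lambda$. We use (D.1) and the inequality $\Lambda^2-x^2\ge(\Lambda-x)^2$ for $0\le x\le\Lambda$:

$$
\begin{aligned}
\mathbb E(Y_n-h)^2+\rho\Lambda^2-S_n
&\ge\rho\,\mathbb E(\Lambda-\|\nabla h\|)^2+\rho\,\mathbb E(\|\nabla h\|-\|\nabla\phi_n\|)^2\\
&\ge\frac\rho2\,\mathbb E(\Lambda-\|\nabla\phi_n\|)^2
\ge\frac\rho2\operatorname{Var}(\|\nabla\phi_n\|).
\end{aligned}
$$

Take the infimum over $h$ and use $V_n\ge T_n$.

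For the equivalence, we use the notion of eigenregularity defined in Appendix E. The chaos components of $m_n$ and $\phi_n$ differ by fixed nonzero factors. Hence one sequence is eigenregular exactly when the other is.

**Asymptotic normality implies $V_n-S_n\to0$.** By hypercontractivity, every moment of $m_n$ is bounded in $n$. Convergence in distribution therefore gives

$$
\lim_n\|m_n\|_p=\|G\|_p\le C\sqrt p\qquad(p\ge2),
$$

where $G$ is standard normal. By Lemma E.3(i), $m_n$ is eigenregular, and so is $\phi_n$.

Lemma E.3(ii) gives conditions (b) and (c) of Proposition 4.1; note that $\ell_n\le k$. Condition (a) follows from hypercontractivity and the fixed law of $\zeta$. We obtain predictors with $L_{g_n}(\rho)\le S_n+o(1)$ that agree with $\phi_n$ with probability tending to one. Together with $V_n\ge S_n$, this proves the implication and the last assertion of the theorem.

**$V_n-S_n\to0$ implies asymptotic normality.** By Theorem 3.1, $T_n-S_n\to0$. Choose Lipschitz functions $h_n$ with

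$$
\mathbb E(Y_n-h_n)^2+\rho\operatorname{Lip}(h_n)^2\le S_n+o(1).
$$

Their Lipschitz constants are bounded, because $S_n\le1+\sigma^2$. Also $J_n(h_n)\le S_n+o(1)$, so (D.1) gives $\|h_n-\phi_n\|_2\to0$. In particular, $\mathbb Eh_n\to0$. Gaussian concentration now yields

$$
\|h_n\|_p\le C'\sqrt p\qquad(p\ge2),
$$

with $C'$ independent of $n$ and $p$.

Together with hypercontractivity for $\phi_n$, this shows that $h_n-\phi_n$ is bounded in every $L^p$. It tends to zero in $L^2$, so by interpolation it tends to zero in every $L^p$ with $p<\infty$. Therefore $\limsup_n\|\phi_n\|_p\le C'\sqrt p$ for all $p\ge2$.

By Lemma E.3(i), $\phi_n$ is eigenregular, and so is $m_n$. Lemma E.3(ii) gives $m_n(Z_n)\to N(0,1)$. ∎

## E Useful Technical Lemmas

Let $Z$ be standard Gaussian in $\mathbb R^d$, and let $f$ be a centered polynomial of degree at most $k$. Put $A_q=\mathbb E\nabla^qf(Z)$, and let $H_q$ be the Hermite tensor of order $q$. Then

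$$
f=\sum_{q=1}^k\frac{\langle A_q,H_q\rangle}{q!},\qquad
\mathbb Ef(Z)^2=\sum_{q=1}^k\frac{\|A_q\|_{\rm HS}^2}{q!},\qquad
\nabla^jf=\sum_{q=j}^k\frac{A_q[\,\cdot\,,H_{q-j}]}{(q-j)!}.
$$

For $1\le s<q$, let $\|A_q\|_{(s)}$ be the operator norm of $A_q$ viewed as a $d^s\times d^{q-s}$ matrix.

**Fact E.1 (Standard Gaussian tools).** The following hold with constants independent of $d$. See [9] for the first and third.

- *Hypercontractivity:* $\|f(Z)\|_p\le C_{k,p}\|f(Z)\|_2$ for $p\ge2$.
- *Concentration:* $\|h(Z)-\mathbb Eh(Z)\|_p\le C\sqrt p\,\operatorname{Lip}(h)$ for Lipschitz $h$ and $p\ge2$.
- *Diagram formula:* the expectation of a product of terms $\langle A_q,H_q(Z)\rangle$ is the sum of the contractions given by all pairings of the indices in which no pair lies within one factor. We view each pairing as a loopless multigraph, or diagram, on the factors. The joint cumulant is the sum over connected diagrams.

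**Fact E.2 (Latała [10]; Adamczak and Wolff [1, Theorem 1.3]).** For $p\ge2$ and $1\le s<q\le k$,

$$
p\,\|A_q\|_{(s)}\le C_k\|f(Z)\|_p ,
$$

where $C_k$ depends only on $k$. This is the part of their two-sided moment estimate that corresponds to partitions into two blocks.

Following the terminology of [5], call a sequence of such polynomials *eigenregular* if $\|A_{n,q}\|_{(s)}\to0$ for all $1\le s<q\le k$. The dimension may vary with $n$. Part (ii) of the next lemma combines ideas from [5, 15, 16, 17]. We include a proof of the form we need.

**Lemma E.3.** *Let $f_n$ be centered polynomials of degree at most $k$ in standard Gaussian vectors $Z_n$, with bounded variances.*

*(i) If there is a constant $C$ such that $\limsup_n\|f_n(Z_n)\|_p\le C\sqrt p$ for all $p\ge2$, then $f_n$ is eigenregular.*

*(ii) If $f_n$ is eigenregular, then $\operatorname{Var}(\|\nabla f_n(Z_n)\|^2)\to0$. Moreover, for every $t>0$,*

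$$
\sup_{\|u\|\le t}\|\nabla f_n(Z_n+u)-\nabla f_n(Z_n)\|\to0\quad\text{in probability}.
$$

*If in addition the variances equal one, then $f_n(Z_n)\to N(0,1)$ in distribution.*

*Proof.* For (i), Fact E.2 gives $\limsup_n\|A_{n,q}\|_{(s)}\le C_kC/\sqrt p$. Let $p\to\infty$.

For (ii), we first show that every fixed connected loopless diagram with at least three vertices has contraction tending to zero. Such a diagram has a vertex with two distinct neighbors. Let $A_{n,q}$ be its tensor. Let $A_{n,q'}$ be the tensor of one neighbor, joined to it by $s$ edges. Then $1\le s<q$.

Contracting these $s$ edges is a matrix multiplication. The resulting tensor has Hilbert–Schmidt norm at most

$$
\|A_{n,q}\|_{(s)}\,\|A_{n,q'}\|_{\rm HS}\to0 .
$$

Absorb the remaining vertices one at a time, each time contracting all edges to the part already absorbed. By Cauchy–Schwarz, each step multiplies the norm by at most the Hilbert–Schmidt norm of the new tensor, which is bounded. This proves the claim.

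Each of the following three quantities is a linear combination of such diagrams, with coefficients and number of terms independent of $n$.

1. *The variance of $\|\nabla f_n(Z_n)\|^2$.* In the expansion of $\mathbb E\|\nabla f_n(Z_n)\|^4$, the gradient indices join vertices $1,2$ and vertices $3,4$. The disconnected diagrams sum to $(\mathbb E\|\nabla f_n(Z_n)\|^2)^2$. Only connected diagrams remain in the variance, so it tends to zero.

2. *The trace $\mathbb E\operatorname{tr}[(B_jB_j^\top)^2]$,* where $2\le j\le k$ and $B_j$ is $\nabla^jf_n(Z_n)$ viewed as a $d_n\times d_n^{j-1}$ matrix. The trace already joins the four vertices in a cycle, so every diagram is connected. Since $\|B_j\|_{\rm op}^4\le\operatorname{tr}[(B_jB_j^\top)^2]$, we get $\|B_j\|_{\rm op}\to0$ in probability. By Taylor's formula, the supremum in the statement is at most $\sum_{j=2}^kt^{j-1}\|B_j\|_{\rm op}/(j-1)!$.

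3. *Any fixed cumulant of $f_n(Z_n)$ of order at least three.* These cumulants therefore tend to zero. When the variances equal one, the method of moments gives convergence to $N(0,1)$. ∎
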